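# No Size Function Makes Student's Interval Admissible

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: Confidence sets, Admissibility, Size function, Berger's paradox, Unknown variance.

AMS Subject Classification: Primary 62C15, Secondary 62F25, 62C10.

## Summary

Student's interval is dominated under a loss that is linear in length, and nonlinear size functions were introduced in response to this paradox. We ask whether any size function makes the interval admissible, and show that none does, for any sample size or level. More generally, the coverage of a nontrivial admissible equivariant set must come arbitrarily close to one as the variance tends to zero. Under the rational loss, exact confidence sets are inadmissible even without equivariance, provided they shrink and grow with the empirical variance. Under the same loss, every Student interval is contained in an admissible conservative one. These results depend on the distribution: for errors uniform on a ball, there is a size function under which Student's interval is admissible.

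## 1. Introduction

A set estimator can be evaluated by the loss

$$L(\theta,C)=S[\mathrm{vol}(C)]+\mathbb I(\theta\notin C),\tag{1.1}$$

where $S$ is a nondecreasing *size function*. James Berger observed that, when $S$ is linear, Student's interval is improved by reporting the empty set whenever the empirical variance is large. Casella, Hwang and Robert (1992, 1993) attributed this to the unbounded penalty on volume. They proposed *coherent* size functions, which increase from 0 to 1, and found that the *rational* size function $S(v)=v/(a+v)$ gives well-behaved Bayes sets.

Berger's argument fails for a coherent size function, since the penalty on volume never exceeds the penalty for a miss. Whether its conclusion also fails does not seem to have been examined. Can $S$ be chosen, if necessary in terms of the level and the sample size, so that Student's interval is admissible?

The closest results suggest that it can. Kabaila (2013) showed that the interval is generalized Bayes if the size term is proportional to length divided by the unknown standard deviation. Leeb and Kabaila (2017), extending Kabaila, Giri and Leeb (2010), proved that in dimensions one and two the usual set is admissible in the sense of Joshi (1969): no essentially different set is never larger and covers at least as often. Neither result concerns a loss of the form (1.1).

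We show that the answer is no for every $S$, with no assumption of continuity, concavity or boundedness. The obstacle lies at *small* variances, where bounding $S$ has no effect. There an interval of fixed level keeps missing the mean, although a small fixed length would almost remove the misses. The difficulty is to pay for this extra length at every other variance. The improvement leaves the center of the set unchanged, so it is unrelated to the Stein effect studied by Hwang and Casella (1982).

Section 2 proves the result for all size functions and translation equivariant estimators. Section 3 removes the equivariance assumption for a class of losses containing the rational loss, and constructs admissible conservative intervals. Section 4 shows that the answer changes with the error distribution.

## 2. Equivariant Estimators

### 2.1. The Normal Model

We observe independent vectors

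$$X\sim N_p(\theta,\sigma^2I),\qquad Z\sim N_\nu(0,\sigma^2I),\qquad p,\nu\ge1,$$

with $\theta$ and $\sigma$ unknown, and put $W=|Z|^2$. This is the canonical form of the one-sample and linear regression problems. The reduction to it multiplies volumes by a constant, which can be absorbed in $S$. For $c>0$, the *Student set* is

$$C^0=\{\theta:|\theta-X|^2\le cW\}.$$

It is the $t$ interval when $p=1$ and the $F$ ellipsoid in general.

A size function is any nondecreasing $S:[0,\infty]\to[0,\infty]$ with $S(0)=0$. Set estimators have measurable graphs, and $R(\theta,\sigma,C)$ is the risk under (1.1). An estimator $C$ is *admissible* if every estimator, possibly randomized, whose risk is at most that of $C$ almost everywhere has the same risk almost everywhere. None of our improvements exploits null sets.

Put $\lambda=1/(2\sigma^2)$ and $k=\nu/2$. The law of $Z$ is

$$P_\lambda(dz)=\lambda^ke^{-\lambda|z|^2}\mu(dz),$$

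where $\mu$ is a multiple of Lebesgue measure. The variables $\lambda W$ and $\lambda|X-\theta|^2$ are standard gamma with shapes $k$ and $p/2$. Let $F$ be the distribution function of the second, and let $\bar F=1-F$. We write $s(u)$ for the size $S[\mathrm{vol}]$ of a ball of *squared* radius $u$.

An estimator is *equivariant* if $C=X+D(Z)$, in which case its coverage depends only on $\sigma$. It is *nontrivial* if $0<\mathrm{vol}(C)<\infty$ with positive probability.

### 2.2. Inadmissibility for Every Size Function

**Theorem 2.1.** *Let $S$ be any size function and let $C$ be a nontrivial equivariant estimator with*

$$\limsup_{\sigma\to0}P_\sigma(\theta\in C)<1.\tag{2.1}$$

*Then there is a nonrandomized equivariant $C'$ such that $R(\theta,\sigma,C')\le R(\theta,\sigma,C)$ for all $(\theta,\sigma)$. The inequality is strict except for at most one value of $\sigma$.*

The proof takes a ball reported at a moderate value of $W$ and reports it at a very small value instead. The exchange inequality (2.2) is a two-point form of the monotone likelihood ratio argument of Karlin and Rubin (1956). Their theorem does not apply directly, because the risk difference between two positive radii may change sign twice.

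**Proof.** *Step 1: reductions.* Given $Z=z$, the risk is $S[\mathrm{vol}(D(z))]+P(\theta-X\notin D(z))$. We dispose in turn of four cases. In each of them the stated change strictly lowers the risk for every $\sigma$.

(a) If $S[\mathrm{vol}(D)]>1$ with positive probability, use the empty set on that event. We may thus assume that the loss is bounded.

(b) Suppose that, with positive probability, $D$ differs by more than a null set from the centered ball of the same volume ($\mathbb R^p$ if the volume is infinite). Then use that ball. We may thus assume that $D=\{t:|t|^2<U\}$, with $U=U(Z)\in[0,\infty]$.

(c) If $0<U<\infty$ and $s(U)=1$ with positive probability, use the empty set on that event.

(d) If $s(u_0)=0$ for some $u_0>0$, replace $U$ by $\max(U,u_0)$. Here $P(U<u_0)>0$ by (2.1).

After discarding a null set, we therefore have $0<s(U)<1$ whenever $0<U<\infty$. The risk is $1-E_\lambda g_\lambda(U)$, where

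$$g_\lambda(u)=F(\lambda u)-s(u),\qquad g_\lambda(0)=0.$$

If $0<u<\infty$ and $0<s(u)<1$, then $g_\lambda(u)$ is strictly increasing in $\lambda$ and vanishes at $\ell(u)=F^{-1}(s(u))/u>0$. Hence, for $w>0$,

$$H_{w,u}(\lambda)=\left(1-e^{-(\lambda-\ell(u))w}\right)g_\lambda(u)\ \ge\ 0\qquad\text{for all }\lambda\ge0.\tag{2.2}$$

Equality holds only at $\lambda=\ell(u)$, where $H_{w,u}''=2wuF'(\ell(u)u)>0$.

*Step 2: misses at small values of $W$.* By (2.1) there are $\alpha,\lambda^*>0$ such that $E_\lambda\bar F(\lambda U)\ge\alpha$ for $\lambda\ge\lambda^*$. Choose $K$ with $P(\lambda W\ge K)+\bar F(K)\le\alpha/2$. For $0<\varepsilon\le K/\lambda^*$, let

$$B=\{W<\varepsilon,\ U<\varepsilon\}.$$

We claim that, with $\beta=(\alpha/2)\min\{1,\Gamma(k+1)K^{-k}\}$,

$$E_\lambda\left[\mathbb I_B\,\bar F(\lambda U)\right]\ge\beta P_\lambda(B)\qquad\text{for all }\lambda>0.\tag{2.3}$$

Put $N=K/\varepsilon$. For $\lambda\ge N$, the left side is at least $\alpha-P_\lambda(W\ge\varepsilon)-\bar F(\lambda\varepsilon)\ge\alpha/2$. For $\lambda<N$ we have $dP_\lambda/dP_N\ge(\lambda/N)^k$, so the left side is at least $(\alpha/2)(\lambda\varepsilon/K)^k$, while $P_\lambda(B)\le(\lambda\varepsilon)^k/\Gamma(k+1)$. This proves (2.3), and also shows that $\mu(B)>0$. Clearly $\mu(B)\to0$ as $\varepsilon\to0$.

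*Step 3: the new estimator.* Let $s_*<1$ be the essential infimum of $s(U)$ on $\{0<U<\infty\}$. Fix $0<\delta\le\beta(1-s_*)/4$, and consider the set of positive measure

$$T=\{z\ne0:\ 0<U<\infty,\ s(U)<s_*+\delta\}.$$

Write $\Phi=(W,U,s(U))$. Call $z\in T$ *regular* if every neighborhood of $\Phi(z)$ has a preimage in $T$ of positive measure. Almost every point of $T$ is regular. There are two cases.

- **Case I.** Two regular points $z_1,z_2$ have different values of $\ell(U)$. Put $m=2$.
- **Case II.** All regular points have the same value of $\ell(U)$. Put $m=1$ and take any regular $z_1$.

Let $w_i,u_i$ be the values of $W,U$ at $z_i$, and let $\ell_i=\ell(u_i)$. These do not depend on $\varepsilon$.

Split $B$ into sets $B_1,\dots,B_m$ of equal measure $b=\mu(B)/m$. Since $b\to0$ and $z_i$ is regular, we can choose subsets of $T$ of measure $2be^{\ell_iw_i}$ on which $\Phi\to\Phi(z_i)$ uniformly as $\varepsilon\to0$. Intersecting them with centered balls gives nested families $E_i=E_i(\tau)$ with

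$$\mu(E_i)=\tau\,b\,e^{\ell_iw_i},\qquad0\le\tau\le2.$$

For small $\varepsilon$ the sets $B,E_1,\dots,E_m$ are disjoint. Let $C'$ be the ball centered at $X$ with squared radius

$$U'=u_i\ \text{ on }B_i,\qquad U'=0\ \text{ on }E_i,\qquad U'=U\ \text{ elsewhere}.$$

The reduction in risk is $b\lambda^k\Delta(\lambda)$, where

$$\Delta(\lambda)=\frac1b\sum_{i=1}^m\left\{\int_{B_i}e^{-\lambda W}\left[g_\lambda(u_i)-g_\lambda(U)\right]d\mu-\int_{E_i}e^{-\lambda W}g_\lambda(U)\,d\mu\right\}.\tag{2.4}$$

*Step 4: large $\lambda$.* Almost everywhere on $B$ we have $g_\lambda(U)\le(1-s_*)F(\lambda U)$, and therefore

$$g_\lambda(u_i)-g_\lambda(U)\ge(1-s_*)\bar F(\lambda U)-\delta-\bar F(\lambda u_i).$$

Let $w_0=\min_iw_i$. For small $\varepsilon$ we have $W\le w_0/4$ on $B$ and $W\ge3w_0/4$ on each $E_i$, so that

$$P_\lambda\Big(\bigcup_iE_i\Big)\le2\Big(\max_ie^{\ell_iw_i}\Big)e^{-\lambda w_0/2}\,P_\lambda(B).$$

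Choose $\Lambda>\max_i\ell_i$, independent of $\varepsilon$ and $\tau$, so that for $\lambda\ge\Lambda$ this bound is at most $\delta P_\lambda(B)$ and each $\bar F(\lambda u_i)$ is at most $\delta$. Since $g_\lambda\le1$, (2.3) shows that for $\lambda\ge\Lambda$ the reduction in risk is at least

$$[\beta(1-s_*)-3\delta]\,P_\lambda(B)>0.$$

*Step 5: bounded $\lambda$.* In Case I take $\tau=1$. On $B$ we have $-g_\lambda(U)\ge-F(\Lambda\varepsilon)$ for $\lambda\le\Lambda$. Thus (2.4) gives, as $\varepsilon\to0$,

$$\Delta\ge H_{w_1,u_1}+H_{w_2,u_2}-o(1)\qquad\text{uniformly on }[0,\Lambda].$$

The sum of the two functions is continuous and strictly positive, because $\ell_1\ne\ell_2$. Hence $\Delta>0$ on $[0,\Lambda]$ for small $\varepsilon$.

In Case II take $\varepsilon<u_1$. By monotonicity of $s$, every nonzero point of $B$ with $U>0$ lies in $T$. Hence

$$g_\lambda(U)=F(\lambda U)-F(\ell_1U)\qquad\text{almost everywhere on }B\cup E_1,$$

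and $\Delta(\ell_1)=0$ for every $\tau$. On $B$ this expression tends to zero uniformly for $\lambda\in[0,\Lambda]$. So do its first two derivatives in $\lambda$ on $J=[\ell_1/2,\Lambda]$, since $xF'(x)$ and $x^2F''(x)$ tend to zero with $x$. It follows that

$$\Delta(\lambda)-\left(1-\tau e^{-(\lambda-\ell_1)w_1}\right)g_\lambda(u_1)\longrightarrow0$$

uniformly on $[0,\Lambda]$ and in $C^2(J)$, and uniformly in $\tau$.

The subtracted function has derivative $(1-\tau)u_1F'(\ell_1u_1)$ at $\ell_1$, and $\Delta'(\ell_1)$ is continuous in $\tau$. By the intermediate value theorem we can choose $\tau=\tau(\varepsilon)\to1$ with $\Delta'(\ell_1)=0$. With this choice, $\Delta\to H_{w_1,u_1}$ uniformly on $[0,\Lambda]$ and in $C^2(J)$. For small $\varepsilon$, then, $\Delta''>0$ on a fixed neighborhood of $\ell_1$, and $\Delta>0$ on the rest of $[0,\Lambda]$. Since $\Delta(\ell_1)=\Delta'(\ell_1)=0$, we conclude that $\Delta(\lambda)>0$ for all $\lambda\ne\ell_1$. □

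The Student set has constant coverage $1-\alpha<1$, so the theorem applies to it. At small variances the improvement can remove nearly all of its risk.

**Corollary 2.2.** *The Student set is inadmissible for every size function and all $p$, $\nu$ and $c$.*

*Suppose further that $S(0+)=0$ and $0<S(v)<1$ for $0<v<\infty$. Then, for every $\delta>0$, the Student set is dominated by a ball $C'$ centered at $X$, with a positive finite radius depending only on $W$, such that*

$$\limsup_{\sigma\to0}R(\theta,\sigma,C')\le\delta,\qquad\text{whereas}\qquad\lim_{\sigma\to0}R(\theta,\sigma,C^0)=\alpha.$$

**Proof.** Only the second part needs an argument. No reduction is required in Step 1, $s_*=0$, and the $\delta$ of Step 3 can be taken as small as we wish. All the sets can be defined in terms of $W$. Since $B$ is a neighborhood of the origin, $P_\lambda(B)\to1$ as $\lambda\to\infty$. The limiting risk of $C'$ is thus at most $\max_is(u_i)<\delta$.

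To avoid empty sets, put $U'=\varepsilon$ on $E_i$. Step 4 is unchanged, because $g_\lambda(U)-g_\lambda(\varepsilon)\le1$ there. In Case I of Step 5 the extra term satisfies $g_\lambda(\varepsilon)\ge-s(\varepsilon)\to0$. In Case II we have $s(u)=F(\ell_1u)$ for almost all $u<u_1$, and hence for all such $u$ by monotonicity. So $g_\lambda(\varepsilon)$ vanishes at $\ell_1$ and tends to zero in both norms used there. □

**Example 2.1.** The exceptional variance in Theorem 2.1 cannot be removed. For the probability size function of Casella, Hwang and Robert (1992), $s(u)=F(\lambda_0u)$ for some $\lambda_0>0$. At $\lambda=\lambda_0$, every equivariant estimator has risk at least 1, and the Student set has risk exactly 1.

## 3. The Rational Loss

### 3.1. Estimators That Are Not Equivariant

One might hope to keep an exact level by giving up equivariance. For the rational loss this fails whenever the set responds to the variance in the usual way.

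**Theorem 3.1.** *Let $S$ be a Lipschitz size function with $S(\infty)=\lim_{v\to\infty}S(v)=1$, and suppose that $1-S(v)$ is at least some negative power of $v$ for all large $v$. Let $C$ be any set estimator such that*

*(i) $P_{\theta,\sigma}(\theta\notin C)\ge\alpha>0$ for all $(\theta,\sigma)$;*

*(ii) $r(\varepsilon)=\sup\{|\theta-x|^2:\ \theta\in C(x,z),\ x\in\mathbb R^p,\ |z|^2<\varepsilon\}$ tends to zero with $\varepsilon$, where $\sup\emptyset=0$;*

*(iii) $\mathrm{vol}(C)\to\infty$ in probability as $\sigma\to\infty$, uniformly in $\theta$.*

*Then some randomized estimator has strictly smaller risk than $C$ at every $(\theta,\sigma)$.*

The rational size function satisfies the assumptions on $S$, and (i) holds for every exact procedure of level less than one. All three conditions hold if $C$ lies inside some Student set and has volume at least a positive multiple of $W^{p/2}$. An example is the Student set recentered at $(1-dW/|X|^2)^+X$, whose center moves by at most $\sqrt{dW}$. If $\nu\ge2$ and $C$ depends on $Z$ only through $W$, the direction $Z/|Z|$ can supply the randomization.

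**Proof.** Choose $K\ge1$ so that the event

$$A=\{K^{-1}\le\lambda W\le K,\ |X-\theta|^2\le KW\}$$

has probability at least $1-\alpha/2$. Then $P(A,\ \theta\notin C)\ge\alpha/2$. Write $\bar s=1-s$, and fix $j\ge1$ such that $\bar s(b^2)\ge b^{1-j}$ for all large $b$.

We consider three modifications of $C$, depending on parameters $b\ge1$ and $\eta,\varepsilon\in(0,1]$. Let $G_1,G_2,G_3$ be the resulting reductions in risk, and put $e(\lambda)=\min(1,\lambda\varepsilon)^k$. The constants $0<c_0\le1\le M$ and $\lambda_1>0$ below do not depend on $b,\eta,\varepsilon,\theta$ or $\lambda$.

*First modification.* With probability $\min(1,W/b)^j$, replace $C$ by $\mathbb R^p$. Let $h=\min\{1,1/(\lambda b)\}^j$. The replacement probability lies between $h\min(1,\lambda W)^j$ and $h\max(1,\lambda W)^j$. By the Cauchy–Schwarz inequality,

$$G_1\ge h\left[\frac{\alpha}{2K^j}-\left\{E\max(1,\lambda W)^{2j}\right\}^{1/2}\left\{E\big(1-S[\mathrm{vol}(C)]\big)^2\right\}^{1/2}\right].$$

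The last factor is at most 1, and by (iii) it tends to zero with $\lambda$, uniformly in $\theta$. Hence

$$G_1\ge c_0h\quad\text{for }\lambda\le\lambda_1,\qquad G_1\ge-Mb^{-j}\quad\text{for }\lambda\ge\lambda_1.\tag{3.1}$$

*Second modification.* If $W<\varepsilon$, replace $C$ by the ball of radius $b$ about $X$. By (ii) and the independence of $X$ and $W$,

$$G_2\ge P_\lambda(W<\varepsilon)\left[\bar s(b^2)-\bar F(\lambda b^2)-F(\lambda r(\varepsilon))\right].\tag{3.2}$$

We may choose the constants so that $c_0e(\lambda)\le P_\lambda(W<\varepsilon)\le Me(\lambda)/2$. In particular, $G_2\ge-Me(\lambda)$.

*Third modification.* With probability $\min(1,\varepsilon/W)^k\,\mathbb I(W\le\eta)$, add to $C$ the ball $\{\theta:|\theta-X|^2\le KW\}$. Since $S$ is Lipschitz, this raises the size by at most a constant times $W^{p/2}$. The expected increase is at most a constant times $\eta^{p/2}$. It is also at most a constant times $(\lambda\varepsilon)^k\int_0^\eta w^{p/2-1}dw$. If $\lambda\ge K/\eta$, then on $A$ the ball contains $\theta$ and is added with probability at least $K^{-k}e(\lambda)$. Therefore

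$$G_3\ge\left[c_0\,\mathbb I(\lambda\ge K/\eta)-M\eta^{p/2}\right]e(\lambda).\tag{3.3}$$

Now let $t=c_0/(4M)$. Select the three modifications with probabilities $\varepsilon^k/3$, $t/3$ and $1/3$, and otherwise keep $C$. The reduction in risk is $G/3$, where

$$G=\varepsilon^kG_1+tG_2+G_3.$$

Put $\kappa=tc_0\bar s(b^2)/2$, so that $\kappa\le c_0/8$. First choose $b\ge1/\lambda_1$ so large that

$$2Mb^{-k}<c_0,\qquad M\lambda_1^{-k}b^{-j}\le\kappa/3,\qquad\bar F(b)\le\bar s(b^2)/4.$$

Next choose $\eta$ with $M\eta^{p/2}\le\kappa/3$. Finally choose $\varepsilon\le1/\lambda_1$ with $F(Kr(\varepsilon)/\eta)\le\bar s(b^2)/4$.

Since $e(\lambda)\ge(\lambda_1\varepsilon)^k$ for $\lambda\ge\lambda_1$, (3.1) gives $\varepsilon^kG_1\ge-\kappa e(\lambda)/3$ for all $\lambda$. There are three ranges to check.

- If $\lambda\le1/b$, then $h=1$ and $e(\lambda)\le\varepsilon^kb^{-k}$. Thus $G\ge\varepsilon^k(c_0-2Mb^{-k})>0$.
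- If $1/b\le\lambda\le K/\eta$, the bracket in (3.2) is at least $\bar s(b^2)/2$. Thus $tG_2\ge\kappa e(\lambda)$ and $G\ge\kappa e(\lambda)/3>0$.
- If $\lambda\ge K/\eta$, then $G\ge(c_0-c_0/4-2\kappa/3)\,e(\lambda)>0$. □

### 3.2. Admissible Conservative Intervals

Theorems 2.1 and 3.1 concern an *upper* bound on coverage. A guaranteed lower bound is compatible with admissibility.

**Theorem 3.2.** *Let $p=1$ and $S(v)=v/(a+v)$. For every $c>0$ there is an admissible interval $X\pm\rho(W)$ such that $\sqrt{cw}<\rho(w)<\infty$ for all $w>0$, and $\rho(w)\to0$ as $w\to0$.*

This interval is equivariant, contains Student's interval, and satisfies (ii) and (iii). The assumption on coverage therefore cannot be dropped from either theorem.

**Proof.** For constants $b,\varepsilon>0$ to be chosen, give $\lambda$ the proper prior

$$\pi(\lambda)\propto\frac{b^{k+1}}{\Gamma(k+1)}e^{-b\lambda}+\varepsilon\lambda^{-k-1}\mathbb I(\lambda>1),$$

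under which $E\sigma<\infty$. Given $W=w$, the two terms have unnormalized masses $(1+w/b)^{-k-1}$ and $\varepsilon\int_1^\infty\lambda^{-1}e^{-\lambda w}d\lambda$. The conditional density of $t=\theta-X$ is the corresponding mixture

$$f_w=\omega f_w^1+(1-\omega)f_w^2,\qquad\omega=\omega(w).$$

Under $f_w^1$, the variable $y=t/\sqrt{b+w}$ has density proportional to $(1+y^2)^{-k-3/2}$. Under $f_w^2$, $|t|$ is stochastically smaller than $|N(0,1/2)|$. Let $\beta=P(|y|>\sqrt c)$, and fix $b$ so large that $af_w^1(0)\le\beta/4$ for all $w$.

Write $Q_w(\rho)=\int_{|t|>\rho}f_w$. The conditional expected loss of $X\pm\rho$ is $1-\gamma_w(\rho)$, where

$$\gamma_w(\rho)=\frac a{a+2\rho}-Q_w(\rho).$$

This function vanishes at $0$ and $\infty$. Also $Q_w(\rho)=o(1/\rho)$ as $\rho\to\infty$, uniformly in $\varepsilon$ and in bounded $w$. Hence $\gamma_w$ has a positive maximum, which for $w\le1$ is at least a constant $\gamma_0>0$ independent of $\varepsilon$. Let $\rho(w)\in(0,\infty)$ be its smallest maximizer. By the lemma in the Appendix, $X\pm\rho(W)$ is admissible.

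As $w\to0$, the total unnormalized mass tends to infinity, while the mass of each bounded interval of $\lambda$ stays bounded. Thus $Q_w(\rho)\to0$ for every $\rho>0$. It follows that $\max\gamma_w\to1$, and so $\rho(w)\to0$.

It remains to choose $\varepsilon$ so as to exclude $\rho=\rho(w)\le\sqrt{cw}$. Suppose first that this inequality holds for some $w\le1$. The equation $\gamma_w'(\rho)=0$ gives $f_w(\rho)\le1/a$. Moreover,

$$\frac{f_w^2(0)}{f_w^2(\rho)}\le\frac{\int_w^\infty y^{-1/2}e^{-y}dy}{\int_w^\infty y^{-1/2}e^{-(1+c)y}dy}\le K,$$

where $K$ depends only on $c$. Hence $f_w(0)\le(1+K)/a$, and

$$\gamma_0\le1-Q_w(\rho)\le2\sqrt{cw}\,(1+K)/a.$$

The inequality $\rho(w)\le\sqrt{cw}$ therefore forces $w\ge w_0$, for some $w_0\in(0,1]$ independent of $\varepsilon$.

Both $1-\omega$ and $(1-\omega)f_w^2(0)$ are at most $\varepsilon(1+w/b)^{k+1}e^{-w}/w$. We can thus fix $\varepsilon$ so that $\omega>1/2$ and $af_w(0)\le\beta/2$ for all $w\ge w_0$. If $\rho\le\sqrt{cw}$, we then have

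$$Q_w(\rho)\ge\omega\beta>af_w(0).$$

But $\gamma_w(\rho)>0$ means that $2\rho\,Q_w(\rho)<a[1-Q_w(\rho)]\le2a\rho f_w(0)$, a contradiction. □

## 4. Dependence on the Distribution

The Student set has the same coverage under every spherically symmetric error density. The domination in Corollary 2.2 extends to scale mixtures of normals, by averaging the risk inequality over $\sigma$.

Since the set is scale equivariant and the loss is not scale invariant, one might suspect that this mismatch alone explains the inadmissibility. It does not.

**Theorem 4.1.** *Let $p=1$, and let $(X-\theta,Z)$ be uniform on the centered ball of unknown radius $\sigma$ in $\mathbb R^n$, where $n=\nu+1$. Take the probability size function $S(v)=P(|N|\le v/2)$, with $N$ standard normal. Then Student's interval is admissible at every level.*

**Proof.** Give $\sigma^2$ the $\chi^2_{n+2}$ prior. The mixed density of $y=(X-\theta,Z)$ is proportional to

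$$\int_{|y|^2}^\infty u^{-n/2}\,u^{n/2}e^{-u/2}\,du=2e^{-|y|^2/2},$$

so $y$ is standard normal. Given $Z$, an interval centered at $X$ with length depending only on $Z$ then has coverage equal to its size. The risk of $C^0$, averaged over $\sigma$, is therefore 1 for every $\theta$.

Now let $\theta\sim N(0,\tau^2)$, independently of $\sigma$. The posterior of $\theta$ is normal with standard deviation $\eta=(1+\tau^{-2})^{-1/2}$. With $\varphi$ the standard normal density, any set of finite length $2r$ has posterior loss at least

$$1+P(|N|\le r)-P(|N|\le r/\eta)\ \ge\ 1-2r\varphi(r)(\eta^{-1}-1)\ \ge\ 1-\frac1{2\tau^2}.$$

A set of infinite length has loss at least 1. If the risk of $C'$ is at most that of $C^0$ almost everywhere, it follows that

$$0\le\int E\left[R(\theta,\sigma,C^0)-R(\theta,\sigma,C')\right]e^{-\theta^2/2\tau^2}d\theta\le\frac{\sqrt{2\pi}}{2\tau},$$

where $E$ is the average over $\sigma$. Let $\tau\to\infty$, as in Blyth (1951). Monotone convergence shows that the two risks agree almost everywhere. □

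## 5. Conclusion

Berger's paradox has two parts: the Bayes sets behave badly, and Student's interval is dominated. A suitable size function repairs the first part, but no size function repairs the second. The dominating rule of Section 2 even departs from Student's interval in the same direction as Berger's, by reporting a smaller set at some larger empirical variances.

Among nontrivial equivariant estimators in the normal model, a user of (1.1) must therefore give up either admissibility or an exact level. Theorem 3.2 shows that a guaranteed level can be kept. Without equivariance, we have proved the incompatibility only under the assumptions of Theorem 3.1. We do not know whether it holds for exact sets that fail to shrink to a point, or for size functions with lighter tails.

## References

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22**, 22-42.

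Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37**, 1087-1136.

Casella, G., Hwang, J. T. G. and Robert, C. P. (1992). Loss functions for set estimations. Technical Report BU-999-MA, Cornell University.

Casella, G., Hwang, J. T. G. and Robert, C. (1993). A paradox in decision-theoretic interval estimation. *Statist. Sinica* **3**, 141-155.

Hwang, J. T. and Casella, G. (1982). Minimax confidence sets for the mean of a multivariate normal distribution. *Ann. Statist.* **10**, 868-881.

Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Ann. Math. Statist.* **40**, 1042-1067.

Kabaila, P. (2013). Note on a paradox in decision-theoretic interval estimation. *Statist. Probab. Lett.* **83**; arXiv:1205.5074.

Kabaila, P., Giri, K. and Leeb, H. (2010). Admissibility of the usual confidence interval in linear regression. *Electron. J. Statist.* **4**; arXiv:1001.2939.

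Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.* **27**, 272-299.

Leeb, H. and Kabaila, P. (2017). Admissibility of the usual confidence set for the mean of a univariate or bivariate normal population: the unknown variance case. *J. Roy. Statist. Soc. Ser. B* **79**, 801-813.

## Appendix

The following lemma is a version of the classical admissibility argument for a single location parameter (Blyth, 1951; Brown, 1966). We include a proof because the optimal length need not be unique.

**Lemma.** *Consider the normal model with $p=1$ and a size function $S\le1$. Give $\lambda$ an everywhere positive probability density under which $E\sigma<\infty$, and let $f_w$ be the conditional density of $\theta-X$ given $W=w$. If the measurable function $\rho(w)$ minimizes $S(2\rho)+\int_{|t|>\rho}f_w$ over $\rho\in[0,\infty]$ for each $w>0$, then $C=X\pm\rho(W)$ is admissible.*

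**Proof.** The density $f_w$ is even, continuous and strictly decreasing in $|t|$, and it has a finite first moment. For a set $D\subset\mathbb R$, put

$$d_D(t)=L(t,D)-L\big(t,[-\rho(w),\rho(w)]\big),\qquad\Delta(D)=\int d_Df_w\,dt,\qquad\Psi(D)=\int t\,d_Df_w\,dt.$$

Note that $|d_D|\le2$. Let $D^*$ be the centered interval with the same length $2r\le\infty$ as $D$, and put $f_w(\infty)=0$. By the optimality of $\rho(w)$,

$$\Delta(D)\ge\int_{D^*}f_w-\int_Df_w=\int_{D\triangle D^*}|f_w(t)-f_w(r)|\,dt\ge0.$$

By symmetry, $|\Psi(D)|\le\int_{D\triangle D^*}|t|f_w$. Hence, for all $A,\eta>0$,

$$|\Psi(D)|\le\int_{|t|>A}|t|f_w+Af_w(0)\left[\frac{\Delta(D)}\eta+\mathrm{vol}\{|t|\le A:|f_w(t)-f_w(r)|<\eta\}\right].$$

The last volume tends to zero with $\eta$, uniformly in $r$, because the restriction of $f_w$ to $[0,A]$ has a uniformly continuous inverse. Therefore, for fixed $w$,

$$\Delta(D_n)\to0\quad\text{implies}\quad\Psi(D_n)\to0.\tag{A.1}$$

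Suppose that $C'=X+D(X,Z,V)$, where $V$ is an independent randomizing variable, has risk at most that of $C$ almost everywhere. Let $q(\theta)=e^{-\theta^2}$. Let $I_n\ge0$ be the integral of $R(\theta,\sigma,C)-R(\theta,\sigma,C')$ against $q(\theta/n)\,d\theta$ and the prior on $\lambda$. Substituting $\theta=x+t$ and $x=n\xi$, and writing $D_n=D(n\xi,Z,V)$, we obtain

$$I_n=-E\iint d_{D_n}(t)\,n\,q(\xi+t/n)\,f_W(t)\,dt\,d\xi,$$

where $E$ refers to the marginal law of $(Z,V)$.

The $L^1(d\xi)$ norm of $nq(\xi+t/n)-nq(\xi)-tq'(\xi)$ tends to zero and is at most $2|t|\,\|q'\|_1$. Since $E\sigma<\infty$, dominated convergence gives

$$I_n=o(1)+E\int\left[-n\,q(\xi)\Delta(D_n)-q'(\xi)\Psi(D_n)\right]d\xi.$$

The integrand is bounded above by the integrable function $2|q'(\xi)|\int|t|f_W$. By (A.1), its upper limit is nonpositive at every point. Fatou's lemma yields $\limsup I_n\le0$. As $q(\theta/n)$ increases to 1, the two risks agree almost everywhere. □
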